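# The Complexity of the Mixing Phase in Approximate Nash Equilibrium Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for approximate Nash equilibria typically collect some strategies and then mix them. Deng, Li and Li isolated the second step as the $(s,t)$-mixing problem: given $s$ row strategies and $t$ column strategies of an $m\times n$ game, find the convex combinations with the least maximum regret. They solved the case $s=1$ by linear programming and asked how much further one can go.

We show that the case $s=2$ is already NP-hard, and W[1]-hard in $t$, even in zero-sum games. It is also NP-hard to decide whether a zero-sum game has a $1/36$-approximate equilibrium in which the row player uses at most two pure strategies.

We then study additive error $\delta$. For every fixed $s\ge2$ and every $\delta\le1/n$, we solve the mixing problem in time $\sqrt{n^{s-1}/\delta}$, up to factors polynomial in $m$, $t$ and the bit lengths. Under the Strong Exponential Time Hypothesis (SETH), the exponent $1/2$ of $1/\delta$ is optimal for every $s\ge2$. For $s\ge3$ and $\delta=n^{-c}$ with any integer $c\ge2$, SETH also implies that the whole bound is optimal up to an arbitrarily small power when $s$ is odd, and up to a further factor $\sqrt n$ when $s$ is even.

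## 1 Introduction

Many algorithms for approximate Nash equilibria in bimatrix games have two phases. A search phase produces strategies for both players, and a mixing phase takes convex combinations of them. Deng, Li and Li [12] made this structure explicit and proposed to replace hand-picked combinations by the optimal one. They gave polynomial-time algorithms for the resulting $(s,t)$-mixing problem in the cases $(1,t)$, $(2,2)$ and $(2,3)$. In their Section 6, they observed that the problem is NP-hard when both players mix linearly many strategies, and asked whether their algorithms can be extended.

The case $(1,t)$ is especially useful because $t$ is unrestricted: one player can be optimized over her whole strategy space. This operation is a main ingredient of the recent $(0.30954+\delta)$-approximation of Li and Li [19]. The natural next operation would let the other player choose from a segment, or from the hull of a few strategies.

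In this work, we show that this next operation is hard to perform exactly, and we find out how fast it can be approximated. Table 1 collects the bounds. There, $I$ is the input length, $\eta>0$ is any constant, and $O^*$ hides factors polynomial in $m$, $t$ and the bit lengths.

| Case | Upper bound | Lower bound |
|---|---|---|
| $s=1$, exact | one linear program [12] | |
| $s=2$, exact decision | $I^{O(t)}$, from [23] | **NP-hard; no $g(t)I^{o(t)}$ under ETH** |
| fixed $s\ge2$, error $\delta$ | **$\delta^{-1/2}I^{O(1)}$** | **no $\delta^{-1/2+\eta}I^{O(1)}$ under SETH** |
| fixed $s\ge3$, $\delta=n^{-c}$, integer $c\ge2$ | **$O^*(n^{(s-1)/2}\delta^{-1/2})$** | **no $O^*((n^{\lfloor(s-1)/2\rfloor}\delta^{-1/2})^{1-\eta})$ under SETH** |

*Table 1: The mixing problem with $t$ part of the input. Bold entries are proved here.*

### 1.1 Related work

The algorithms of [9, 24, 10] attain regrets $1/2$, $0.3393+\delta$ and $1/3+\delta$, and all end with a mixing phase. After [12], the same authors gave further algorithms for exact and approximate mixing [13]. When $s$ and $t$ are both fixed, comparing the optimum with a threshold is an existential question over the reals in a fixed number of variables, so it takes polynomial time [23]. We know of no earlier hardness result in which one player mixes a bounded number of strategies.

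Constraints on supports are a classical source of hardness for exact equilibria [15, 8]. For approximate equilibria, Austrin, Braverman and Chlamtáč [3] and Deligkas, Fearnley and Savani [11] give conditional superpolynomial lower bounds. In these results, the permitted supports of both players grow with the game.

Our reductions borrow from nonconvex optimization. Quadratic programming with one negative eigenvalue is NP-hard by Pardalos and Vavasis [22]; see [27] for a recent version on the simplex. The idea of encoding discrete solutions as the points where a polytope touches a parabola is present in [22] and in Matsui [20]. Our recursions for the square are variants of deformed products [1] and of Yarotsky's sawtooth formula [26], which Beach, Hildebrand and Huchette [4] turned into a linear formulation. Products of polygons were used for parameterized hardness by Knauer, König and Werner [18]; see also Ari and Hildebrand [2].

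On the algorithmic side, grids of width $\sqrt\delta$ appear in Vavasis's scheme for a single quadratic objective [25]. Letting a decision depend affinely on an adversary's move is the decision-rule idea from robust optimization [5].

### 1.2 The grid approach

Fixing the row coefficients leaves a $(1,t)$-mixing problem. Since regrets are Lipschitz, a grid over these coefficients gives error $\delta$ with $O(\delta^{-(s-1)})$ linear programs. A coarser grid fails, because the maximum of two regrets has a corner.

**Example 1.1.** Suppose that the row coefficient is $\tau\in[0,1]$ and the two regrets are $\frac12\pm\frac12(\tau-\tau^*)$. A grid point $\tau^*+e$ loses $|e|/2$.

### 1.3 The new approach

Write the maximum of the regrets as their worst weighted average, with weight $\lambda$ on the row regret. We guess a *rule* that gives $\tau$ as a function of $\lambda$. In Example 1.1, the weighted average is $\frac12+(\lambda-\frac12)(\tau-\tau^*)$. The rule $\tau=\tau^*+e-(\lambda-\frac12)$ keeps it below $\frac12+e^2/4$ for all $\lambda$, so the error has become quadratic.

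Once the rule is fixed, the column player's problem is still convex. Moreover, a single coefficient $\tau$ is enough for every $s$, because some optimum lies on an edge of an $s$-dimensional polytope.

The lower bounds show that both kinds of enumeration are needed. We split a truth assignment into blocks. Some blocks select an edge of the polytope, and one block selects a position on that edge. The column player's mixture certifies that the assignment satisfies a given formula.

### 1.4 Main Contributions

- The $(1,t)$-mixing algorithm has no polynomial-time extension to $(2,t)$ unless P = NP, even in zero-sum games. Under the Exponential Time Hypothesis (ETH), the exponent must grow linearly with $t$ (Theorem 4.1).
- For fixed $s$, the dependence on the error drops from $\delta^{-(s-1)}$ to $\delta^{-1/2}$, at the cost of a power of $n$ (Theorem 3.1).
- Under SETH, this dependence is optimal for every $s\ge2$. For odd $s$ and $\delta=n^{-c}$, the accompanying power of $n$ is optimal too (Theorem 4.2).
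- Hardness persists when no strategies are prescribed. Requiring the row player's support to have size at most two makes the existence of an $\epsilon$-equilibrium NP-hard in zero-sum games, for every fixed rational $0<\epsilon\le1/36$ (Theorem 5.1).

### 1.5 Organization

- Section 2 gives the definitions and the tools we cite.
- Section 3 presents the algorithm.
- Section 4 presents the lower bounds.
- Section 5 treats equilibria with two rows.
- Section 6 lists the remaining questions.

The proofs are in Appendices A and B.

## 2 Preliminaries

#### Games and regrets

Let $[n]=\{1,\dots,n\}$, let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$, and let $\max\{u\}$ be the largest entry of a vector $u$. A game is a pair $R,C\in[0,1]^{m\times n}$. It is *zero-sum* if all entries of $R+C$ are equal. The regrets at $(x,y)\in\Delta_m\times\Delta_n$ are
$$f_R(x,y)=\max\{Ry\}-x^{\mathsf T}Ry,\qquad f_C(x,y)=\max\{C^{\mathsf T}x\}-x^{\mathsf T}Cy .$$
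Put $f=\max\{f_R,f_C\}$. The profile is an *$\epsilon$-NE* if $f(x,y)\le\epsilon$.

#### The mixing problem

**Definition 2.1** ([12]). An instance of *$(s,t)$-mixing* consists of a game and strategies $x_1,\dots,x_s\in\Delta_m$ and $y_1,\dots,y_t\in\Delta_n$. The task is to minimize $f(\sum_i\alpha_ix_i,\sum_j\beta_jy_j)$ over $\alpha\in\Delta_s$ and $\beta\in\Delta_t$.

We write $\mathrm{OPT}$ for the minimum, and call $(\alpha,\beta)$ *$\delta$-optimal* if its value is at most $\mathrm{OPT}+\delta$. In terms of the coefficients, the two regrets are
$$F(\alpha,\beta)=U(\beta)-\alpha^{\mathsf T}A\beta,\qquad G(\alpha,\beta)=V(\alpha)-\alpha^{\mathsf T}B\beta. \tag{1}$$
Here $A_{ij}=x_i^{\mathsf T}Ry_j$ and $B_{ij}=x_i^{\mathsf T}Cy_j$. The best-response payoffs $U$ and $V$ are maxima of $m$ and $n$ linear functions, respectively.

The numbers in an instance have a common denominator of $b$ bits, and $\delta\in(0,1)$ is a rational with $O(1+\log(1/\delta))$ bits. The notation $O^*$ hides factors polynomial in $m,t,b,\log n$ and $\log(1/\delta)$. Hidden constants may depend on $s$.

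#### Tools and hypotheses

We use three known facts.

- **(T1)** A polytope of fixed dimension $d$ given by $n$ inequalities has $O(n^{\lfloor d/2\rfloor})$ faces [21]. Its vertices and edges can be listed with $O(n\log n+n^{\lfloor d/2\rfloor})$ arithmetic operations [6].
- **(T2)** A linear program with a polynomial-time separation routine can be solved exactly in time polynomial in its dimension and the encoding length of its objective and of a single constraint [16].
- **(T3)** Deciding whether an $N$-vertex graph has an $r$-clique is NP-hard, and W[1]-hard in $r$ [14]. Under ETH it has no $g(r)N^{o(r)}$-time algorithm for any computable $g$ [7].

ETH says that 3-CNF satisfiability on $N$ variables cannot be decided in time $2^{o(N)}$. SETH says that for every $\eta>0$ there is a width $w$ for which $w$-CNF satisfiability cannot be decided in time $O(2^{(1-\eta)N})$ [17].

## 3 An algorithm for the mixing phase

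**Theorem 3.1.** *For every fixed $s\ge2$, a $\delta$-optimal solution of $(s,t)$-mixing can be computed deterministically in time*
$$O^*\Big(n^{\lfloor s/2\rfloor}+\sqrt{n^{s-1}/\delta}\Big).$$

The second term dominates when $\delta\le1/n$. We describe the algorithm in three steps and give the proofs in Appendix A.

**Step 1: Restrict the row player to edges.** Define the polytopes
$$\mathcal P=\{(\alpha,v):\alpha\in\Delta_s,\ V(\alpha)\le v\le2\},\qquad \mathcal Q=\{(\beta,u):\beta\in\Delta_t,\ U(\beta)\le u\le1\}.$$
On $\mathcal P\times\mathcal Q$, put $\hat F=u-\alpha^{\mathsf T}A\beta$ and $\hat G=v-\alpha^{\mathsf T}B\beta$. These functions dominate $F$ and $G$, with equality when $u=U(\beta)$ and $v=V(\alpha)$. Hence $\mathrm{OPT}$ is the minimum of $\max\{\hat F,\hat G\}$.

**Lemma 3.2.** *Some minimizer has its first component on an edge of $\mathcal P$. The polytope $\mathcal P$ has $O(n^{\lfloor s/2\rfloor})$ edges, and their total $\ell_1$-length is $O(n^{\lfloor(s-1)/2\rfloor})$.*

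**Step 2: Replace points by rules.** Fix an edge of $\ell_1$-length $\ell$ and parametrize it affinely by $\tau\in[0,1]$. For $z\in\mathcal Q$, let
$$H_z(\tau,\lambda)=\lambda\hat F(\tau,z)+(1-\lambda)\hat G(\tau,z),\qquad \operatorname{val}(z)=\min_{\tau\in[0,1]}\max_{\lambda\in[0,1]}H_z(\tau,\lambda).$$
Let $K=\lceil\sqrt{\ell/\delta}\,\rceil$ and $h=1/K$. A *rule* is a function
$$\varphi(\lambda)=\operatorname{clip}(\tau_0+\sigma\lambda),\qquad \sigma\in\{-1,1\},\quad\tau_0\in h\mathbb Z\cap[-1,2],$$
where $\operatorname{clip}$ is the projection onto $[0,1]$. There are $O(K)$ rules, including the constants $0$ and $1$. Define
$$\psi_\varphi(z)=\max_{\lambda\in h\mathbb Z\cap[0,1]}H_z(\varphi(\lambda),\lambda).$$
This is a maximum of affine functions of $z$.

**Lemma 3.3.** *For every $z\in\mathcal Q$, the following hold.*

1. *Every rule satisfies $\operatorname{val}(z)\le\psi_\varphi(z)+\delta/4$.*
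2. *Some rule satisfies $\psi_\varphi(z)\le\operatorname{val}(z)+\delta/16$.*

**Step 3: Solve one linear program per rule.** For each edge and each of its rules, minimize $\psi_\varphi$ over $\mathcal Q$. For the minimizer $z$, compute $\operatorname{val}(z)$ and a point $\tau$ attaining it. Output the coefficients $(\alpha,\beta)$ of the pair $(\tau,z)$ with the least value.

## 4 Lower bounds for the mixing phase

**Theorem 4.1.** *Deciding whether a $(2,t)$-mixing instance has $\mathrm{OPT}\le1/3$ is NP-hard, and W[1]-hard in $t$. Under ETH it has no $g(t)I^{o(t)}$-time algorithm for any computable $g$. These statements hold for zero-sum games with pure input strategies.*

For approximation we consider the *gap problem*: distinguish $\mathrm{OPT}\le1/3$ from $\mathrm{OPT}\ge1/3+2\delta$. A $\delta$-optimal solution settles it.

**Theorem 4.2.** *Assume SETH and fix $0<\eta<1/2$.*

1. *For every fixed $s\ge2$, the gap problem cannot be solved in time $\delta^{-1/2+\eta}I^{O(1)}$, even in zero-sum games.*
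2. *For every fixed $s\ge3$ and every fixed integer $c\ge2$, the gap problem with $\delta=n^{-c}$ cannot be solved in time*
$$O^*\Big(\big(n^{\lfloor(s-1)/2\rfloor}\delta^{-1/2}\big)^{1-\eta}\Big).$$

For odd $s$, statement 2 matches Theorem 3.1. Its hard instances have $m$, $t$ and $b$ polylogarithmic in $n$, so the factors hidden by $O^*$ are negligible on them.

Both theorems pass through one intermediate object. The proofs are in Appendix B.

**Definition 4.3.** A *parabolic system of order $k\ge0$* consists of:

- a simplex $\Sigma$ with $t$ vertices;
- affine functions $p_j,q_j$ on $\Sigma$, for $0\le j\le k$;
- a *penalty* $\nu$, which is the maximum of $m_0$ affine functions, one of them zero;
- finite sets $S_1,\dots,S_k$ of numbers.

All data are rational. We require that
$$E_j:=q_j-p_j^2+\nu\ge0\quad\text{on }\Sigma,\qquad 0\le j\le k .$$
An integer $M\ge1$ is a *bound* for the system if all the affine functions on $\Sigma$, and all elements of the $S_j$, have absolute value at most $M$.

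A *solution* is a point of $\Sigma$ where $\nu=0$, $q_j=p_j^2$ for all $j$, and $p_j\in S_j$ for $j\ge1$. The system has *gap* $\gamma>0$ if $\sum_jE_j\ge\gamma$ throughout $\Sigma$.

**Step 1: Turn the parabolas into regrets.** Regrets contain no squares, so the row player has to supply a second copy of each $p_j$. The tradeoff between the two regrets forces her copy of $p_0$ to be correct. The corners of the opponent's best-response payoff take care of the others.

**Lemma 4.4.** *Fix $k$ and put $s=\max\{2,2k+1\}$. From a parabolic system of order $k$ with bound $M$, one can construct matrices $A,B$ of size $s\times t$, $\tilde U$ of size $m_0\times t$, and $\tilde V$ of size $s\times n_0$, where $n_0=\max\{1,\sum_j(|S_j|+1)\}$. Their entries are $O(M^4)$ in absolute value, and $B=-A$ if $k=0$. With $U(\beta)=\max\{\tilde U\beta\}$ and $V(\alpha)=\max\{\tilde V^{\mathsf T}\alpha\}$, the functions in (1) have two properties.*

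1. *If the system has a solution, then $F=G=0$ at some point.*
2. *If the system has gap $\gamma$, then at every point there is $\lambda\in[1/3,1/2]$ with $\lambda F+(1-\lambda)G\ge\gamma/(4M+3)$.*

**Corollary 4.5.** *The system yields an $(s,t)$-mixing instance with pure input strategies in a game of size $(s+m_0)\times(t+n_0)$, which is zero-sum if $k=0$. A solution gives $\mathrm{OPT}\le1/3$, and gap $\gamma$ gives $\mathrm{OPT}\ge1/3+\Omega(\gamma/M^5)$.*

**Step 2: Encode hard problems by parabolas.** The first encoding spends very little precision: each bit in a block costs essentially a factor $4$.

**Lemma 4.6.** *Let a CNF formula have $N\ge2$ variables, split into nonempty blocks of sizes $N_0,\dots,N_k$, with $N_0$ the largest. There is a parabolic system of order $k$ with $t=2N+1$, bound $O(N^2)$ and $|S_j|\le2^{N_j}$, whose penalty has one piece per variable and per clause besides zero. It has a solution if the formula is satisfiable, and gap $4^{-N_0}/(2N^4)$ otherwise.*

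The second encoding spends very few dimensions.

**Lemma 4.7.** *Given an $N$-vertex graph and $2\le r\le N$, one can construct in polynomial time a parabolic system of order $0$ with $t=2r+1$. It has a solution if the graph has an $r$-clique, and a positive gap otherwise.*

## 5 Equilibria with two rows

Every game has a $1/2$-NE in which the row player uses at most two pure strategies [9]. For smaller $\epsilon$, one can ask whether a given game has such an $\epsilon$-NE.

With one row in place of two, this is decided by one $(1,n)$-mixing problem per row. With $\epsilon=0$ in a zero-sum game, it is decided by one linear program per pair of rows. The two relaxations together make it hard.

**Theorem 5.1.** *For every fixed rational $0<\epsilon\le1/36$, it is NP-hard to decide whether a zero-sum game has an $\epsilon$-NE $(x,y)$ with $|\operatorname{supp}(x)|\le2$.*

The proof, in Appendix B.6, starts from Lemma 4.4 and makes every additional row appear in three copies. A strategy with two rows must miss one of the three groups, and the column player can exploit the missing group.

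## 6 Conclusion and Discussion

Exact mixing becomes hard as soon as the smaller side has two strategies and the larger side is unrestricted. A search phase may nevertheless hand over such a collection. For fixed $s$ the error can be made inverse polynomial in polynomial time, and under SETH its cost is governed by the exponent $1/2$.

These results concern the mixing subroutine. They do not bound the regret guarantee that a search-and-mix algorithm can reach.

Two quantitative questions remain. For even $s\ge4$, our upper and lower bounds differ by a factor $\sqrt n$. For $\delta$ much larger than $n^{-2}$, we have not determined the best joint dependence on $n$ and $\delta$.

## A The mixing algorithm

### A.1 Proof of Lemma 3.2

Fix the $\mathcal Q$-component of a minimizer. Then $\hat F$ and $\hat G$ are affine on $\mathcal P$. The hyperplane $\hat F=\hat G$ cuts $\mathcal P$ into at most two polytopes, and $\max\{\hat F,\hat G\}$ is affine on each. The minimum is therefore attained at a vertex of one of them. Every such vertex lies on an edge of $\mathcal P$.

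The polytope $\mathcal P$ has dimension $s$ and at most $n+s+1$ facets, so (T1) bounds its number of edges.

For the total length, fix one of the $s+1$ coordinates and a level in $[0,2]$ that this coordinate takes at no vertex. The edges crossing that level correspond bijectively to the vertices of the section of $\mathcal P$ at that level. The section has dimension at most $s-1$, so there are $O(n^{\lfloor(s-1)/2\rfloor})$ of them. Integrating over the level bounds the sum of the edge lengths in this coordinate. Now sum over the coordinates. ∎

### A.2 Proof of Lemma 3.3

The function $H=H_z$ is affine in each of $\tau$ and $\lambda$, so it has a saddle point $(\tau^*,\lambda^*)$:
$$H(\tau^*,\lambda)\le\operatorname{val}(z)\le H(\tau,\lambda^*)\qquad\text{for all }\tau,\lambda\in[0,1].$$
Let $\kappa$ be its coefficient of $\tau\lambda$. If the endpoints of the edge differ by $(\alpha',v')$, then $\kappa=-\alpha'^{\mathsf T}(A-B)\beta-v'$. The entries of $A-B$ lie in $[-1,1]$, so $|\kappa|\le\ell$ and $|\kappa|h^2\le\delta$.

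*Statement 1.* Put $\Psi(\lambda)=H(\varphi(\lambda),\lambda)$. Then $\Psi(\lambda^*)\ge\operatorname{val}(z)$. Between consecutive multiples of $h$, the rule is affine with slope $0$ or $\pm1$. On such an interval, $\Psi$ is quadratic with leading coefficient at most $|\kappa|$ in absolute value. It therefore exceeds its larger endpoint value by at most $|\kappa|h^2/4\le\delta/4$.

*Statement 2.* If $\tau^*\in\{0,1\}$, use the constant rule $\tau^*$. Otherwise the affine function $H(\cdot,\lambda^*)$ has an interior minimum and is constant. Hence
$$H(\tau,\lambda)=H(\tau^*,\lambda)+\kappa(\tau-\tau^*)(\lambda-\lambda^*)\le\operatorname{val}(z)+\kappa(\tau-\tau^*)(\lambda-\lambda^*).$$
Choose $\sigma$ with $\sigma\kappa=-|\kappa|$. Since $\tau^*-\sigma\lambda^*\in[-1,2]$, we can choose $\tau_0$ so that $e=\tau_0+\sigma\lambda^*-\tau^*$ satisfies $|e|\le h/2$.

Write $d=\lambda-\lambda^*$. Clipping moves a point toward $\tau^*$, so $\varphi(\lambda)-\tau^*=\theta(e+\sigma d)$ for some $\theta\in[0,1]$. Consequently,
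$$\kappa(\varphi(\lambda)-\tau^*)d=\theta(\kappa ed-|\kappa|d^2)\le|\kappa|e^2/4\le\delta/16. \qquad∎$$

### A.3 Proof of Theorem 3.1

By Lemma 3.2, some edge has $\min_z\operatorname{val}(z)=\mathrm{OPT}$. By statement 2 of Lemma 3.3, one of its rules has $\min_z\psi_\varphi(z)\le\mathrm{OPT}+\delta/16$. By statement 1, the minimizer found for this rule has value at most $\mathrm{OPT}+5\delta/16$. Since $F\le\hat F$ and $G\le\hat G$, the output is $\delta$-optimal.

Computing the data in (1) takes time $O^*(n)$. Listing the edges takes time $O^*(n^{\lfloor s/2\rfloor})$ by (T1). As $s$ is fixed, each vertex of $\mathcal P$ has $O(b)$ bits.

Each linear program has $t+2$ variables. Its constraints are the $O(m+t)$ constraints of $\mathcal Q$ and $K+1$ constraints indexed by $\lambda$. The latter need not be listed. For a given $z$, the function $\Psi$ has at most three quadratic pieces. Its maximum over the grid is found by checking the endpoints of each piece and the grid points next to each stationary point. Thus (T2) solves each program in time $O^*(1)$.

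Finally, let $\ell_1,\dots,\ell_L$ be the edge lengths. By Cauchy–Schwarz, the number of programs is at most a constant times
$$\sum_{i=1}^L\Big(1+\sqrt{\ell_i/\delta}\Big)\le L+\sqrt{L\sum_i\ell_i\big/\delta}.$$
Lemma 3.2 and the identity $\lfloor s/2\rfloor+\lfloor(s-1)/2\rfloor=s-1$ give the stated bound. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 4.4

**The row player's simplex.** The row player controls $s-1$ real coordinates. For $k=0$ there is only $\tau$. For $k\ge1$ they are $\tau,\xi_1,\dots,\xi_k,\theta_1,\dots,\theta_{k-1}$, and we set $\theta_k=-\sum_{j<k}\theta_j$. With $D=(k+1)M^2$, they range over the simplex
$$T=\Big\{u\in\mathbb R^{s-1}:u_i\ge-D\text{ for all }i,\ \sum_iu_i\le(s-1)D\Big\}.$$
It contains $[-D,D]^{s-1}$ and is contained in $[-2sD,2sD]^{s-1}$. We take $\alpha$ and $\beta$ to be barycentric coordinates on $T$ and $\Sigma$.

**The functions.** Let $L_j$ be the piecewise linear interpolant of $\xi^2$ at the points of $S_j\cup\{\pm2sD\}$. It is a maximum of $|S_j|+1$ affine functions. It dominates $\xi^2$ on $[-2sD,2sD]$, with equality on $S_j$. Define
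$$V_0=\max_{1\le j\le k}\big(kL_j(\xi_j)+\theta_j\big),\qquad W=V_0+\sum_{j=1}^k(q_j-2\xi_jp_j),$$
with $V_0=W=0$ when $k=0$. A maximum is at least the average, so $V_0\ge\sum_j\xi_j^2$. Hence
$$W\ge\sum_{j=1}^k(q_j-p_j^2). \tag{2}$$

Put $\omega=M+1-p_0$, which lies in $[1,2M+1]$, and let
$$P=q_0+(M+1)(\tau-p_0)-p_0\tau=(q_0-p_0^2)+\omega(\tau-p_0).$$
The first expression shows that $P$ is affine in each player's variables. Now set
$$F=2(k+1)\nu-P-(\tau-p_0),\qquad G=P+W.$$
These have the form (1), with
$$U=2(k+1)\nu+p_0,\qquad V=V_0-\tau,$$
$$\alpha^{\mathsf T}A\beta=P+\tau,\qquad\alpha^{\mathsf T}B\beta=-(P+\tau)-\sum_{j=1}^k(q_j-2\xi_jp_j).$$
The matrix entries are the values of these forms, and of the affine pieces of $U$ and $V$, at the vertices of $T$ and $\Sigma$. They are $O(D^2)=O(M^4)$. If $k=0$, then $B=-A$ and $V$ has one piece.

**Property 1.** At a solution, take $\tau=p_0$, $\xi_j=p_j$ and $\theta_j=\sum_{i=1}^kp_i^2-kp_j^2$. These values lie in $[-D,D]$, and the $\theta_j$ sum to zero. Then $P=0$, $V_0=\sum_{j=1}^kp_j^2$ and $W=0$. So $F=G=0$.

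**Property 2.** In the following combination, the terms involving $\tau$ cancel:
$$\omega F+(\omega+1)G=(q_0-p_0^2)+(\omega+1)W+2(k+1)\omega\nu.$$
We have $2(k+1)\omega\ge1+k(\omega+1)$ and $\nu\ge0$. By (2), the right side is at least
$$E_0+(\omega+1)\sum_{j=1}^kE_j\ge\sum_{j=0}^kE_j\ge\gamma.$$
Divide by $2\omega+1\le4M+3$ and take $\lambda=\omega/(2\omega+1)\in[1/3,1/2]$. ∎

### B.2 Proof of Corollary 4.5

Let the integer $\Lambda=O(M^4)$ bound the absolute values of all entries in Lemma 4.4. Consider
$$R=\begin{pmatrix}A&-\tilde V-2\Lambda\\ \tilde U+2\Lambda&0\end{pmatrix},\qquad C=\begin{pmatrix}B&\tilde V+2\Lambda\\ -\tilde U-2\Lambda&0\end{pmatrix},$$
where scalars are added entrywise. The input strategies are the first $s$ rows and the first $t$ columns.

Against a mixture $\beta$ of these columns, the top rows earn at most $\Lambda$, while the best bottom row earns $U(\beta)+2\Lambda\ge\Lambda$. So $f_R=F+2\Lambda$, and likewise $f_C=G+2\Lambda$.

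Apply the map $a\mapsto\frac12+a/(6\Lambda)$ to every entry. The payoffs now lie in $[0,1]$, and
$$f=\frac13+\frac{\max\{F,G\}}{6\Lambda}.$$
Lemma 4.4 gives both bounds on $\mathrm{OPT}$. If $k=0$, all entries of $R+C$ equal $1$. ∎

### B.3 Proof of Lemma 4.6

We may assume that no variable occurs twice in a clause. Put $\mu=1/N$ and $\rho=(1-\mu)/2$. Each variable receives two nonnegative coordinates $a^+,a^-$, the *masses* of its two literals. Let $\Sigma$ be the simplex on which the total mass is at most $N$. It has $2N+1$ vertices.

**The system.** Consider a block with variables $1,\dots,\ell$, and omit the block index. Define
$$w_i=a_i^+-a_i^-,\qquad w_{\ell+1}=0,\qquad g_i=a_i^++a_i^-,\qquad h_i=1-\rho+\rho w_{i+1},$$
$$p=w_1,\qquad q=\sum_{i=1}^{\ell}\rho^{2(i-1)}\big[(1-\rho)^2+2\rho(1-\rho)w_{i+1}\big].$$
We impose $g_i\le h_i$ for every variable of every block. We also require that the literals of every clause have total mass at least $\mu$. Let $\nu_0\ge0$ be the largest violation of these inequalities, and put $\nu=3N\nu_0$. All the affine functions involved are $O(N^2)$ on $\Sigma$.

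The bracket in $q$ equals $h_i^2-\rho^2w_{i+1}^2$. Telescoping, and using $w_i^2=g_i^2-4a_i^+a_i^-$, we obtain
$$q-p^2=\sum_{i=1}^{\ell}\rho^{2(i-1)}\big(4a_i^+a_i^-+h_i^2-g_i^2\big). \tag{3}$$
Now $g_i^2-h_i^2\le2g_i(g_i-h_i)\le2g_i\nu_0$, and $\sum_ig_i\le N$. Therefore each block satisfies
$$E=q-p^2+\nu\ge N\nu_0+4\sum_{i=1}^{\ell}\rho^{2(i-1)}a_i^+a_i^-\ge0. \tag{4}$$

**Assignments.** Given an assignment to a block, proceed from $i=\ell$ down to $i=1$. Give mass $h_i$ to the true literal of variable $i$ and mass $0$ to the false one. By induction, $|w_{i+1}|\le1$ and $h_i\in[\mu,1]$. By (3), $q=p^2$. Let $S_j$ be the set of values of $p_j$ obtained in this way from the assignments to block $j$. These values lie in $[-1,1]$.

A satisfying assignment to all variables gives a point of $\Sigma$ at which every clause has mass at least $\mu$. This point is a solution.

**The gap.** Suppose the formula is unsatisfiable, and take any point of $\Sigma$. If $\nu_0\ge\mu/2$, then (4) gives $E_0\ge1/2$.

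Otherwise, declare a variable true exactly when $a^+\ge a^-$. Some clause is false, and the mass of each of its literals is $\min\{a^+,a^-\}$ for the corresponding variable. The clause has at most $N$ literals, and their total mass exceeds $\mu/2$. Hence some variable has $\min\{a^+,a^-\}\ge1/(2N^2)$, so $4a^+a^-\ge N^{-4}$. If its position in its block is $i$, its weight in (4) is
$$\rho^{2(i-1)}\ge4^{1-N_0}(1-1/N)^{2(N-1)}\ge4^{1-N_0}e^{-2}\ge4^{-N_0}/2.$$
That block therefore has $E\ge4^{-N_0}/(2N^4)$. ∎

### B.4 Proof of Lemma 4.7

Put $J=3rN^2$ and $\rho=1/(16J)$. Add isolated vertices so that the vertex set becomes $[J]$, with the original vertices forming $[N]$. This creates no $r$-clique. Let
$$\Sigma=\Big\{(u,v)\in\mathbb R^r\times\mathbb R^r:u_i\ge1,\ v_i\ge0,\ \sum_i(u_i+v_i)\le J\Big\}.$$

**The system.** Define $w_{r+1}=0$ and $w_i=u_i+\rho w_{i+1}$. On $\Sigma$ we have $0\le w_i\le J$, so $0\le2\rho w_i\le1/8$. Set
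$$p_0=w_1,\qquad q_0=\sum_{i=1}^r\rho^{2(i-1)}v_i,\qquad Z_i=v_i-u_i^2-2\rho u_iw_{i+1}.$$
Squaring the recursion gives $q_0-p_0^2=\sum_i\rho^{2(i-1)}Z_i$.

For $i\in[r]$ and $j\in[J]$, consider the affine function
$$\sigma_{ij}=v_i-2ju_i+j^2-2\rho jw_{i+1}=Z_i+(u_i-j)^2+2\rho(u_i-j)w_{i+1}. \tag{5}$$
We impose the linear inequalities
$$\sigma_{ij}\ge\pm\tfrac34(u_i-j)\quad\text{for all }i,j,$$
$$\sigma_{ij}+\sigma_{i'j'}\ge\tfrac12\quad\text{whenever }i<i'\text{ and }j,j'\text{ are equal or nonadjacent}.$$
Let $\nu_0\ge0$ be their largest violation, and put $\nu=2\nu_0$. The system has size polynomial in $N$, with an exponent independent of $r$.

**Nonnegativity and the gap.** Take any point of $\Sigma$. Let $j_i\in[J]$ be an integer nearest to $u_i$. Write $d_i=u_i-j_i$ and $\sigma_i=\sigma_{ij_i}$. Since $|d_i|\le1/2$, equation (5) gives $Z_i\ge\sigma_i-\frac58|d_i|$. The first family of inequalities gives $|d_i|\le\frac43(\sigma_i+\nu_0)$. Together they yield
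$$Z_i+\nu_0\ge\tfrac16(\sigma_i+\nu_0)\ge0.$$
As $\sum_i\rho^{2(i-1)}\le2$, it follows that
$$E_0\ge\frac16\sum_{i=1}^r\rho^{2(i-1)}(\sigma_i+\nu_0)\ge0.$$

If there is no $r$-clique, then for some $i<i'$ the vertices $j_i,j_{i'}$ are equal or nonadjacent. The second family gives $\sigma_i+\sigma_{i'}+\nu_0\ge1/2$. So $E_0\ge\rho^{2(r-1)}/12$ throughout $\Sigma$.

**Cliques.** Suppose $u_1,\dots,u_r\in[N]$ form a clique. Choose each $v_i$ so that $Z_i=0$. Then $0\le v_i\le N^2+N/8$, so the point lies in $\Sigma$, and $q_0=p_0^2$.

Since $u_i-j$ is an integer, (5) gives $\sigma_{ij}\ge\frac78|u_i-j|$. This proves the first family. In each inequality of the second family, we have $u_i\ne j$ or $u_{i'}\ne j'$, so its left side is at least $7/8$. Thus $\nu=0$, and the point is a solution. ∎

### B.5 Proofs of Theorems 4.1 and 4.2

*Theorem 4.1.* Lemma 4.7 and Corollary 4.5 give a polynomial-time reduction from $r$-clique to zero-sum $(2,2r+1)$-mixing with pure input strategies. The graph has an $r$-clique exactly when $\mathrm{OPT}\le1/3$. All three claims follow from (T3). ∎

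*Theorem 4.2.* Take a $w$-CNF formula on $N$ variables, where $w$ is any constant and $N$ is large. It has $N^{O(1)}$ distinct clauses. Lemma 4.6 and Corollary 4.5 give an instance with
$$\mathrm{OPT}\le\tfrac13\ \text{ if the formula is satisfiable},\qquad\mathrm{OPT}\ge\tfrac13+\Omega(4^{-N_0}N^{-14})\ \text{ otherwise}. \tag{6}$$
Its parameters $m$ and $t$ are polynomial in $N$. Its entries have a common denominator dividing $12\Lambda(2N)^{2N+1}$, so $b$ is polynomial in $N$ too. Each entry is computed in polynomial time once the sets $S_j$ have been listed and sorted. We can raise $s$ to any larger value by repeating an input strategy.

For statement 1, take $k=0$, $N_0=N$ and $\delta=4^{-N}N^{-15}$. The game is zero-sum and $I=N^{O(1)}$. The supposed algorithm would decide satisfiability in time $2^{(1-2\eta)N}N^{O(1)}$ for every $w$, contradicting SETH.

For statement 2, take $k=\lfloor(s-1)/2\rfloor\ge1$. After adding $O(1)$ unused variables, write $N=(2k+c)\ell$ with $\ell$ an integer. Use block sizes
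$$N_0=c\ell,\qquad N_1=\dots=N_k=2\ell.$$
Block $0$ is a largest block because $c\ge2$. The game has $O(N4^\ell)$ columns. Repeat a column until there are exactly $n=N^84^\ell$ of them, which does not change $\mathrm{OPT}$. Then
$$\delta=n^{-c}\le N^{-16}4^{-N_0},$$
so by (6) the gap problem decides satisfiability. Moreover,
$$n^k\delta^{-1/2}=n^{k+c/2}=2^NN^{O(1)}.$$
Writing the instance takes time $4^\ell N^{O(1)}\le2^{N/2}N^{O(1)}$, since $2k+c\ge4$. The supposed algorithm would thus decide satisfiability in time $2^{(1-\eta)N}N^{O(1)}$ for every $w$, again contradicting SETH. ∎

### B.6 Proof of Theorem 5.1

Apply Lemma 4.6 with $k=0$ to a CNF formula, and then apply Lemma 4.4. Rescale so that the entries of $A$, $\tilde U$ and $\tilde V$ lie in $[-1,1]$. Here $B=-A$, and $\tilde V$ is a single column.

**The game.** There are two *main rows*, $t$ *main columns*, *auxiliary rows* $(r,i)\in[m_0]\times[3]$, and *auxiliary columns* $j\in[3]$. The column player receives $-R$, where $R$ is as follows.

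| | main column $l$ | auxiliary column $j$ |
|---|---|---|
| main row $a$ | $A_{al}$ | $-\tilde V_a-2$ |
| auxiliary row $(r,i)$ | $\tilde U_{rl}+2$ | $60$ if $i=j$, and $-12$ otherwise |

On mixtures of main rows and main columns, the regrets are $F+2$ and $G+2$, as in Appendix B.2. So a satisfiable formula gives a profile with two rows and $f=2$.

**Unsatisfiable formulas.** Suppose the formula is unsatisfiable and that $(x,y)$ has $|\operatorname{supp}(x)|\le2$ and $f\le2$. Write
$$x=(1-\pi)\alpha+\pi x',\qquad y=(1-\pi')\beta+\pi'y',$$
where $\alpha,\beta$ are mixtures of main strategies, $x',y'$ are mixtures of auxiliary ones, and $|\operatorname{supp}(x')|\le2$. Put $\Pi=\pi+\pi'$.

Choose $r$ attaining $U(\beta)$, and $i$ with $y'_i\ge1/3$. Row $(r,i)$ earns $72y'_i-12\ge12$ against $y'$. Since $U(\beta)+2\le3$,
$$\max\{Ry\}\ge(1-\pi')(U(\beta)+2)+12\pi'\ge U(\beta)+2+9\pi'. \tag{7}$$
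Next choose $j$ such that $x'$ uses no row of the form $(r,j)$. Column $j$ earns $12$ against $x'$, so likewise
$$\max\{-R^{\mathsf T}x\}\ge V(\alpha)+2+9\pi. \tag{8}$$
The left sides of (7) and (8) add up to $f_R+f_C\le4$. As $U,V\ge-1$, this gives $\Pi\le2/9$.

Let $e=x^{\mathsf T}Ry-\alpha^{\mathsf T}A\beta$. The main block has entries at most $1$ in absolute value, the two mixed blocks at most $3$, and the auxiliary block at most $60$. Therefore
$$|e|\le\Pi+3\Pi+60\pi\pi'\le4\Pi+15\Pi^2\le8\Pi.$$
By (7) and (8),
$$f_R\ge F+2+9\pi'-e,\qquad f_C\ge G+2+9\pi+e,$$
where $F$ and $G$ are evaluated at $(\alpha,\beta)$. Lemma 4.4 supplies $\lambda\in[1/3,1/2]$ with $\lambda F+(1-\lambda)G>0$. Both weights are at least $1/3$, and $|1-2\lambda|\le1/3$. Hence
$$\lambda f_R+(1-\lambda)f_C>2+3\Pi-\tfrac83\Pi\ge2,$$
which contradicts $f\le2$.

**Normalization.** Replace $R$ by $(R+12)/72$, and give the column player one minus this payoff. The payoffs now lie in $[0,1]$, and the threshold $2$ becomes $1/36$. Multiplying both payoff matrices by $36\epsilon$ gives the theorem for every rational $0<\epsilon\le1/36$. ∎
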